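# The cost of separate training in fair classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal fair classifier thresholds a linear combination of two class-probability functions, one for the target and one for the sensitive feature. Menon and Williamson (2017) therefore proposed to estimate the two separately and combine them afterwards. We determine how much data this approach needs to match the best classifier in a class $\mathcal H$, allowing arbitrary estimators and distributions. First, for every class of VC dimension $d$ and dual VC dimension $d^*$, the logarithm of the sample size needed for regret $\varepsilon$ is $\log(d/\varepsilon)+\min\{d^*,1/\varepsilon\}$, up to powers of $\log(1/\varepsilon)$. Joint training needs only $\Theta(d/\varepsilon^2)$ samples, so the gap is exponential even for linear classifiers. Second, an exponential gap persists when the combining weights are tuned with full knowledge of the distribution. Third, the sample size becomes polynomial once one learner may see the other's predictions.

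## 1 Introduction

Suppose a lender holds a model of who will repay a loan, and a regulator holds a model of who belongs to a protected group. The lender must now make accurate decisions that are fair to that group, without asking applicants whether they belong to it. If both models give exact probabilities, Menon and Williamson (2017) show that it is optimal to threshold a linear combination of their outputs. Changing the weights traces out the whole tradeoff between accuracy and fairness. This *plugin* approach is attractive because each model is trained once, without reference to the other.

Fitted models are not exact, however, and their errors may interact once they are combined. The alternative is to choose a class $\mathcal H$, such as the linear classifiers, and search it using both labels at once (Agarwal et al., 2018). This finds the best fair classifier in $\mathcal H$ whatever the distribution. We ask whether separately trained estimators can offer the same guarantee, and with how much data. Our answer has three parts.

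- **C1:** We characterise the sample complexity of separate training for every class (Theorem 1). It is exponential in the smaller of $1/\varepsilon$ and the *dual* VC dimension. The lower bound covers all estimators, and holds even when $\mathcal H$ contains the Bayes-optimal classifier.
- **C2:** We show that tuning the combination cannot remove the exponential cost, even if the only goal is accuracy under perfect fairness (Proposition 4).
- **C3:** We show that passing one model's predictions to the other learner reduces the cost to a polynomial (Proposition 8).

Menon and Williamson asked about the consistency and finite-sample behaviour of their plugin. They also asked how the limits on post-processing found by Woodworth et al. (2017) bear on their setting. Our results answer the distribution-free form of these questions. Proofs are in the appendices.

## 2 Background and notation

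### 2.1 Fairness-aware learning and the plugin

Let $(X,Y,\bar Y)$ comprise an instance in $\mathcal X$, a binary target and a binary sensitive feature. Write
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad \bar\eta(x)=\mathbb P(\bar Y=1\mid X=x).$$
A randomised classifier $f:\mathcal X\to[0,1]$ predicts $\hat Y=1$ with probability $f(X)$. Its error and mean difference score are
$$\mathrm{err}(f)=\mathbb P(\hat Y\ne Y),\qquad \mathrm{MD}(f)=\mathbb P(\hat Y=1\mid\bar Y=1)-\mathbb P(\hat Y=1\mid\bar Y=0).$$

Menon and Williamson reduce fairness-aware learning to minimising a difference of two cost-sensitive risks. For costs $c,\bar c$ and tradeoff parameter $\lambda$, this amounts to maximising $\mathbb E[(\eta-c-\lambda(\bar\eta-\bar c))f]$. We rescale, and consider
$$s_a=a_0+a_1\eta+a_2\bar\eta,\qquad \|a\|_1\le1.$$
The Bayes-optimal classifier is $\mathbf 1[s_a>0]$. Given estimates $p,\bar p$ of $\eta,\bar\eta$, the plugin classifier is
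$$f_a=\varphi_\sigma(\hat s_a),\qquad \hat s_a=a_0+a_1p+a_2\bar p.$$
Here $\varphi_\sigma(t)=\mathbb P(t>\xi)$ for $\xi$ uniform on $[-\sigma,\sigma]$. The original plugin has *width* $\sigma=0$. A positive width randomises decisions near the threshold.

### 2.2 Hypothesis classes

Throughout, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contains both constants and some non-constant function. It also contains the anti-classifier $1-h$ of each member $h$, and satisfies the usual measurability conditions. The *regret* of $f$ is
$$\mathrm{reg}_a(f)=\sup_{h\in\mathcal H}\mathbb E[s_a(h-f)].$$

We write $d$ for the VC dimension of $\mathcal H$. The *dual VC dimension* $d^*$ is the largest $m$ for which some $h_1,\dots,h_m\in\mathcal H$ take all $2^m$ joint values. Empirical risk minimisation using both labels attains regret $\varepsilon$ from $O(d/\varepsilon^2)$ samples, and no method does better (Shalev-Shwartz and Ben-David, 2014).

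We write $L=\log(1/\varepsilon)$, and $C$ for a universal constant that may change between statements.

### 2.3 Existing work on plugin guarantees

Consistency and rates for fair plugins are known when the class-probabilities can be estimated accurately (Chzhen et al., 2019; Khurana et al., 2021; Hou and Zhang, 2024; Zeng et al., 2024). Without that assumption, post-processing the best predictor in a class can be far from optimal (Woodworth et al., 2017). That result concerns a particular way of fitting the predictor, and leaves open what other learners can do.

Multicalibration (Hébert-Johnson et al., 2018) does give distribution-free guarantees for fair post-processing (Globus-Harris et al., 2023; Hu et al., 2023). There the groups are known functions of the instance, and are supplied to the learner. In our setting group membership must itself be learned, and the target learner knows nothing about it.

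## 3 The sample complexity of separate training

### 3.1 Separate methods

A *separate method* consists of two learners and a width $\sigma$. Both learners receive the instances of an i.i.d. sample of size $n$, and a common random seed. The first also receives the target labels, and outputs $p:\mathcal X\to\mathbb R$. The second also receives the sensitive labels, and outputs $\bar p:\mathcal X\to\mathbb R$. The learners may depend on $\mathcal H$ and $\varepsilon$, and have unlimited computation.

> **Problem 1.** Find the least $n=n_{\rm sep}(\mathcal H,\varepsilon)$ for which some separate method has $\mathbb E[\mathrm{reg}_a(f_a)]\le\varepsilon$ for every distribution and every $\|a\|_1\le1$.

### 3.2 A characterisation by the dual VC dimension

**Theorem 1.** *Pick any $\mathcal H$ with $d<\infty$, and any $\varepsilon$ below a universal constant. Then*
$$\max\Big\{\frac d{C\varepsilon^2},\ 2^{\min\{d^*,\,1/(C\varepsilon L)\}-2}\Big\}\ \le\ n_{\rm sep}(\mathcal H,\varepsilon)\ \le\ d\cdot\exp\Big(C\min\Big\{d^*L,\ \frac{L^2}\varepsilon\Big\}\Big).$$

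Thus $\log n_{\rm sep}$ equals $\log(d/\varepsilon)+\min\{d^*,1/\varepsilon\}$ up to powers of $L$, for each individual class. For linear classifiers, the two lower bounds combine into a product of dimension and exponential.

**Corollary 2.** *For linear classifiers on $\mathbb R^k$ with $k\ge2$, and $\varepsilon$ as above,*
$$k\cdot2^{\min\{k/2,\,1/(C\varepsilon L)\}-3}\ \le\ n_{\rm sep}\ \le\ k\cdot\exp\big(C\min\{kL,\ L^2/\varepsilon\}\big).$$

This may be read as a rate. When $n/k$ is large but at most $e^{k/4}$, the best separate method has worst-case regret $1/\log(n/k)$, up to powers of $\log\log(n/k)$. Joint training has regret of order $\sqrt{k/n}$.

These are worst-case bounds. They are compatible with fast rates when $\eta$ and $\bar\eta$ lie in known small families. The exponential lower bounds also do not apply when the sensitive feature is an input, since $\bar\eta$ is then known.

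### 3.3 Relation to existing work

Goldberg (2001) studied a related restriction in realisable learning. One learner sees the positive examples, another sees the negative ones, and their scores are compared. Collina et al. (2025) study parties who share a label but hold different features, and show that combining their optimal predictors can fail without interaction. Our learners share the features and hold different labels. Their exact predictors always combine optimally, so the obstruction here is purely statistical.

## 4 Lower bounds for arbitrary estimators

### 4.1 One pair of estimates for all costs

Say that $\mathcal H$ *contains $B$ cubes of dimension $m$* if some subset of $\mathcal X$ can be identified with $[B]\times\{0,1\}^m$ in the following way. On this subset, $\mathcal H$ must realise every Boolean function of the block index $b\in[B]$, and every coordinate function $(b,x)\mapsto x_j$. Any class contains one cube of each dimension $m\le d^*$.

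**Proposition 3.** *Suppose $\mathcal H$ contains $B$ cubes of dimension $m$. If $\varepsilon\le1/4$ and $1\le m<1/(288\,\varepsilon L)$, then*
$$n_{\rm sep}(\mathcal H,\varepsilon)>B\,2^{m-1}.$$
*This holds even if small regret is required only for $\lambda=1$, and only when a Bayes-optimal classifier lies in $\mathcal H$.*

The reason is that a learner must be *local* to be safely combined with an unknown partner. If $\bar\eta$ changes only on $\{x_j=1\}$, then $\bar p$ must barely change on $\{x_j=0\}$. Applying this to each coordinate in turn, $\bar p(x)$ must be nearly determined by $\bar\eta(x)$ alone. That is impossible at an instance absent from the sample.

### 4.2 Tuning the combination

In practice one tunes the weights on validation data to reach a single desired level of fairness. We now allow the weights to be chosen after training, with full knowledge of the distribution. Let $\mathcal F(p,\bar p)$ comprise all mixtures of the classifiers $\mathbf 1[a_0+a_1p+a_2\bar p>0]$, $a\in\mathbb R^3$.

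**Proposition 4.** *Pick integers $m\ge2$ and $B\ge Cm^{11}$. There is a class $\mathcal H$ of at most $4(2m+2)^B$ linear classifiers with the following property. For any separate method using $n\le B2^{m-2}$ samples, there are a distribution and $h^*\in\mathcal H$ such that:*

1. *$\mathrm{MD}(h^*)=0$, and $h^*$ has the least error among all randomised classifiers with $\mathrm{MD}=0$;*
2. *the outputs $p,\bar p$ satisfy*
$$\mathbb E\Big[\inf_{f\in\mathcal F(p,\bar p)}\Big\{\mathrm{err}(f)-\mathrm{err}(h^*)+\tfrac12|\mathrm{MD}(f)|\Big\}\Big]\ge\frac1{Cm^2}.$$

Coming within $\varepsilon$ of $h^*$ in both accuracy and fairness therefore takes $2^{\Omega(1/\sqrt\varepsilon)}$ samples. With the smallest permitted $B$, joint training takes $\mathrm{poly}(1/\varepsilon)$.

The proof first shows that no fixed comparison of two separately computed scores succeeds on one cube. It then takes $B$ independent cubes, and shows that one choice of weights cannot repair them all.

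### 4.3 Relation to existing work

The induction over random functions in Proposition 3 resembles Razborov's (1992) bound on submodular complexity measures. The passage from one cube to many uses the method of parallel repetition (Parnafes et al., 1997; Raz, 1998; Holenstein, 2009). We prove the version we need in Appendix B.

The proof of Proposition 3 concerns only the thresholded difference of two separately fitted regressions. It therefore also applies to the T-learner for treatment effects (Künzel et al., 2019), whatever its base learners.

## 5 Estimators that can be combined

The two upper bounds in Theorem 1 come from different estimators.

### 5.1 A shared histogram

When $d^*$ is small, the learners can agree on a partition without looking at any labels.

**Proposition 5.** *For $\varepsilon\le1/4$, there is a separate method of width $0$ that uses $d\,\varepsilon^{-Cd^*}$ samples and has $\mathbb E[\mathrm{reg}_a(f_a)]\le3\varepsilon$ for every distribution and every $a$.*

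### 5.2 Averaging over dictionaries

When $d^*$ is large, we meet a circularity. The errors of $p$ should be uncorrelated with the final decision, which depends on $\bar p$. This suggests making $p$ more complex than any possible $\bar p$, and also the reverse. We resolve this by having each learner average fits of many different complexities.

Fix $\varepsilon\le1/4$, and set
$$R=\lceil2L/\varepsilon\rceil,\qquad \gamma=\varepsilon^4/32,\qquad M=\lceil16/(\gamma^2\varepsilon^4)\rceil.$$
For a class $\mathcal T$ of Boolean functions, define
$$\mathrm{Vote}(\mathcal T)=\Big\{\frac1M\sum_{i=1}^M(2t_i-1):t_i\in\mathcal T\Big\}.$$
Let $\mathcal T^+$ comprise all functions $\psi(v_1,\dots,v_R)$, where $v_j\in\mathrm{Vote}(\mathcal T)$ and $\psi$ is any $\{0,1\}$-valued table. Our nested dictionaries are $\mathcal T_0=\mathcal H$ and $\mathcal T_{r+1}=(\mathcal T_r^+)^+$. Let $\|g\|_{(r)}$ be the infimum of $\sum_i|\theta_i|$ over finite representations $g=\sum_i\theta_i(2t_i-1)$ with $t_i\in\mathcal T_r$.

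Given examples $(x_i,z_i)$ of a binary label, the *layered estimator* fits an $\ell_1$-regularised logistic regression for each $r=0,\dots,R$:
$$g_r\in\operatorname*{Argmin}_g\ \frac1n\sum_{i=1}^n\big[\log(1+e^{g(x_i)})-z_ig(x_i)\big]+\gamma\|g\|_{(r)}.$$
With $p_r=(1+e^{-g_r})^{-1}$, it outputs
$$p=\sum_{r=0}^{R-1}\varepsilon(1-\varepsilon)^rp_r+(1-\varepsilon)^Rp_R.\tag{1}$$

Its guarantee holds for any number of binary labels $Z_1,\dots,Z_K$. If these have class-probabilities $\eta^k$ and estimates $p^k$, we put $s_a=a_0+\sum_ka_k\eta^k$ and $\hat s_a=a_0+\sum_ka_kp^k$.

**Proposition 6.** *Pick any distribution of $(X,Z_1,\dots,Z_K)$. Run the layered estimator separately for each label, on shared or independent samples of size*
$$n\ge d\,e^{CL^2/\varepsilon}+\varepsilon^{-C}\log(K/\delta).$$
*With probability at least $1-\delta$, the plugin of width $\varepsilon$ has $\mathrm{reg}_a(f_a)\le6\varepsilon$ for all $\|a\|_1\le1$ simultaneously.*

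It follows that these plugins reproduce every operating point of $\mathcal H$.

**Corollary 7.** *Put $Z_0=1$. On the event of Proposition 6, for every mixture $h$ of members of $\mathcal H$ there is an $a$ with*
$$\max_{0\le k\le K}\big|\mathbb E[Z_k(f_a(X)-h(X))]\big|\le6\varepsilon.$$

For example, take the labels $Y$, $\bar Y$ and $Y\bar Y$. A single plugin then matches the joint law of $(\hat Y,Y,\bar Y)$ under $h$ to within $O(\varepsilon)$. This covers demographic parity, equality of opportunity, equalised odds and disparate impact, when their denominators are bounded away from zero. Group indicators cover multi-category sensitive features in the same way.

The estimator needs no shared seed, and no knowledge of which other labels will later be combined with its own. We make no claim that it is computationally efficient.

### 5.3 Sharing one model's predictions

A small change of protocol removes the exponential cost. As before, the first learner sees only the target labels. The second sees the sensitive labels, and may also evaluate $p$.

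**Proposition 8.** *For integer $1/\varepsilon\ge4$, there are two such learners using $O(d\varepsilon^{-6}L+\varepsilon^{-2}\log(1/\delta))$ samples with the following guarantee. With probability at least $1-\delta$, the plugin of width $0$ has $\mathrm{reg}_a(f_a)\le4\varepsilon$ for all $\|a\|_1\le1$.*

In the opening example, the lender can still train without sensitive labels. The regulator should then fit its model with the lender's score as an input.

### 5.4 Relation to existing work

Proposition 5 uses the idea behind the low-crossing structures of Chazelle and Welzl (1989). Iterating over growing classes of tests is standard in regularity arguments, and appears in learning in Błasiok et al. (2024) and Dwork and Tankala (2025). Such arguments select one level at which the fit has stabilised, which takes about $1/\varepsilon^2$ levels. The average (1) needs only about $1/\varepsilon$, and this is what makes Theorem 1 tight in the exponent. Its analysis adapts a monotonicity property of Markov resolvents (Bénilan and Crandall, 1991).

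Proposition 8 is a short application of known tools. Its first stage fits a predictor that passes tests more complex than itself (Dwork et al., 2021; Dwork and Tankala, 2025). Its last step follows Zhao et al. (2021) and Gopalan et al. (2023).

## 6 Conclusion and future work

The Bayes-optimal fair classifier splits into one model per label, but learning it does not split at polynomial cost. The price of separate training is exponential in $\min\{d^*,1/\varepsilon\}$, up to logarithmic factors in the exponent.

Three questions remain open. The logarithmic factors in Theorem 1 are not matched. For a single tuned operating point, our worst-case bounds leave the exponent between $\varepsilon^{-1/2}$ and about $\varepsilon^{-1}$. Finally, our lower bounds do not cover an arbitrary nonlinear combination of the two scores fitted on jointly labelled data.

# Appendix

## A Proofs of results in main body

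We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb P_X)$.

We use Sauer's lemma and the following standard bounds (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Suppose a class of $[-1,1]$-valued functions has at most $e^\Gamma$ restrictions to any $n$ points, with $\Gamma\ge1$. Then its largest deviation between empirical and true means is $O(\sqrt{\Gamma/n})$ in expectation, and $O(\sqrt{(\Gamma+\log(1/\delta))/n})$ with probability $1-\delta$. The same bounds, multiplied by $\Lambda\ge1$, hold for the logistic loss on $\Lambda$ times its convex hull.

In the lower bounds, the marginal of $X$ is fixed. We generate each label by comparing its class-probability with an independent uniform variable. The *training randomness* comprises these variables, the sampled instances and the seed. Given it, each learner's output is a deterministic function of its own class-probabilities at the sampled instances.

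**Proof of Theorem 1 and Corollary 2.** The upper bounds follow from Propositions 5 and 6, on taking $\delta=\varepsilon$ and rescaling $\varepsilon$. The choice $a=(-1,2,0)/3$ gives ordinary agnostic classification, whence the lower bound $d/(C\varepsilon^2)$. The other lower bound is Proposition 3 with $B=1$ and $m=\lfloor\min\{d^*,1/(C\varepsilon L)\}\rfloor$.

Linear classifiers on $\mathbb R^k$ have $d,d^*\le k+1$. They contain $k-m$ cubes of dimension $m$, through the embedding $(b,x)\mapsto(e_b,x)$ with $e_b$ a standard basis vector. Apply Proposition 3 with $m=\lfloor\min\{k/2,1/(C\varepsilon L)\}\rfloor$. ∎

**Proof of Proposition 3.** Let $X$ be uniform on $[B]\times\{0,1\}^m$, and suppose a method with $n\le B2^{m-1}$ succeeds. Write $A[u]$ and $\bar A[u]$ for the learners' outputs when their class-probability function is $u$. Probabilities are over the training randomness, $\xi$ and an independent test instance.

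We use only $a=(-t,1,-1)/3$ with $t\in[-1,1]$. After subtracting $3\xi$ from $A$, the prediction is $f=\mathbf 1[A[\eta]-\bar A[\bar\eta]>t]$. If some $h\in\mathcal H$ has $(2h-1)(\eta-\bar\eta-t)\ge0$ everywhere, the guarantee reads
$$\mathbb E\big[\,|\eta-\bar\eta-t|\cdot\mathbf 1[f\ne h]\,\big]\le3\varepsilon.\tag{2}$$
Define the metric $\varrho(v,v')=\min\{|v-v'|,1/2\}$, and put
$$\kappa=\int_0^{1/2}\min\{1,6\varepsilon/r\}\,dr\le6\varepsilon L.$$
Below, $u$ and $u'$ take values in $\{0,1/2\}$, and $r\in(0,1/2]$.

*Step 1: functions of the block.* Suppose $u$ depends only on $b$. Apply (2) to $(\eta,\bar\eta)=(0,u)$ with $t=-v\pm r$, for $v\in\{0,1/2\}$. This gives
$$\mathbb P\big(u=v,\ |\bar A[u]-A[0]-v|>r\big)\le6\varepsilon/r.$$
Integrating over $r$ and summing over $v$ yields $\mathbb E\,\varrho(\bar A[u]-A[0],u)\le2\kappa$.

*Step 2: locality.* Let $F=\{x_j=\beta\}$, and let $u^F$ equal $u$ on $F$ and $1$ elsewhere. Then $u^F-u$ vanishes on $F$ and is at least $1/2$ elsewhere. So (2) applies to $(u^F,u)$ with $t=r$ and $h=\mathbf 1_{F^c}$, and also with $t=-r$ and $h=1$. Integrating as before,
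$$\mathbb E\big[\mathbf 1_F\,\varrho(A[u^F],\bar A[u])\big]\le\kappa.$$
If $u=u'$ on $F$, then $u^F=(u')^F$, and hence
$$\mathbb E\big[\mathbf 1_F\,\varrho(\bar A[u],\bar A[u'])\big]\le2\kappa.\tag{3}$$

*Step 3: induction.* Let $u_j$ be a uniformly random $\{0,1/2\}$-valued function of $(b,x_1,\dots,x_j)$. Put $E_j=\mathbb E\,\varrho(\bar A[u_j]-A[0],u_j)$. Fixing $x_j=\beta$ in $u_j$ gives a function that is distributed as $u_{j-1}$ and agrees with $u_j$ on $\{x_j=\beta\}$. Applying (3) for each $\beta\in\{0,1\}$ and adding gives $E_j\le E_{j-1}+4\kappa$. By Step 1,
$$E_m\le(4m+2)\kappa\le36m\varepsilon L<1/8.$$

On the other hand, the test instance is unsampled with probability at least $1/2$. The value of $u_m$ there is then independent of both outputs. Since $\varrho(v,0)+\varrho(v,1/2)\ge1/2$ for every real $v$, we get $E_m\ge1/8$, a contradiction. ∎

**Proof of Proposition 4.**

*Step 1: the distribution.* Let $\mathcal X$ comprise $[B]\times\{0,1\}^m$ and two points $o_0,o_1$. Give each of these three parts mass $1/3$, spread uniformly. A member of $\mathcal H$ is arbitrary on $o_0,o_1$, and on each block is a constant, a coordinate or a negated coordinate. These are linear classifiers when each block and each $o_i$ has its own features.

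Draw triples $(\eta_b,\bar\eta_b,h_b)$ independently from the prior of Lemma 9. They define $\eta,\bar\eta,h^*$ on the blocks. For $i\in\{0,1\}$, set $\eta(o_i)=h^*(o_i)=i$ and
$$\bar\eta(o_i)=\frac12-\frac1{B2^m}\sum_{(b,x):\,h_b(x)=i}\Big(\bar\eta_b(x)-\frac12\Big)\in[0,1].$$
Then $\mathbb E[(\bar\eta-\frac12)\mathbf 1[h^*=i]]=0$ for both $i$. Hence $\mathbb P(\bar Y=1)=1/2$, $\mathrm{MD}(f)=4\,\mathbb E[(\bar\eta-\frac12)f]$, and $\mathrm{MD}(h^*)=0$. Also $(2h^*-1)(\eta-\bar\eta)\ge0$ everywhere. Thus every randomised $f$ satisfies
$$\mathrm{err}(f)-\mathrm{err}(h^*)+\tfrac12\mathrm{MD}(f)=2\,\mathbb E\big[|\eta-\bar\eta|\,|f-h^*|\big].\tag{4}$$
This proves the first claim. Since (4) is affine in $f$, it suffices to bound it for deterministic plugins.

Fix the training randomness. At least $N=\lceil B/2\rceil$ blocks have at most half their points sampled. Select $N$ such blocks, call their union $\mathcal X'$, and fix the triples on all other blocks.

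Now $p$ is determined by the sampled values of $\eta$ on $\mathcal X'$. Likewise, $\bar p$ is determined by the sampled values of $\bar\eta$ on $\mathcal X'$ together with $\omega=(\bar\eta(o_0),\bar\eta(o_1))$. The pair $\omega$ lies in a fixed grid of size $(8mB2^m+1)^2$.

*Step 2: tuning selects one of a few comparison rules.* Each learner now has finitely many possible inputs, and each linear dichotomy of a finite set can be realised strictly. We may therefore perturb the outputs slightly, for each input, without losing any dichotomy. A generic perturbation ensures, for all pairs of inputs, that $p$ and $\bar p$ are injective on $\mathcal X'$ and no three points $(p(x),\bar p(x))$ are collinear.

For a given dichotomy, the affine functions with the correct weak signs form a pointed cone. An extreme ray of this cone vanishes at exactly two points $x',x''$. Away from these two points, the dichotomy is therefore given by
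$$\frac{p(x)-p(x')}{p(x'')-p(x')}>\frac{\bar p(x)-\bar p(x')}{\bar p(x'')-\bar p(x')},$$
or by the reverse inequality.

Let an index $J$ specify $\omega$, the points $x',x''$, the direction of the inequality, and the predictions at $x',x''$. For fixed $J$, every prediction has the form $\mathbf 1[P>Q]$. Here $P$ depends only on the test point and the sampled values of $\eta$ on $\mathcal X'$, and $Q$ only on the test point and those of $\bar\eta$. Every deterministic plugin agrees on $\mathcal X'$ with some rule $J$.

*Step 3: every rule fails.* Choose an integer $\Lambda=O(m+\log B)$ with two properties. First, there are at most $e^\Lambda/2$ rules. Second, for each rule, the possible values of $P$ and $Q$ can be replaced by their joint ranks, written with $2^\Lambda$ bits. The latter is possible because there are at most $(8m+1)^{B2^m}$ vectors of sampled values.

Put $\rho=1/(256m^2)$ and $T=\lceil4\Lambda/\rho\rceil$. Let
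$$G_J=1-\mathbb E\big[|\eta-\bar\eta|\,|f_J-h^*|\ \big|\ X\in\mathcal X'\big],$$
where $f_J$ is the classifier given by rule $J$. This is a function of the $N$ random triples.

Draw an independent uniform test point in each selected block. By Lemma 9, the blocks satisfy the hypothesis of Lemma 11. Its size condition is $N\ge C\Lambda^3/\rho^4$, which holds when $B\ge Cm^{11}$ for a large enough constant. Lemma 11 and Jensen's inequality over the test points give $\mathbb E\,G_J^T\le2(1-\rho/2)^T$. Therefore
$$\mathbb E\max_JG_J\le\Big(\sum_J\mathbb E\,G_J^T\Big)^{1/T}\le e^{\rho/4}(1-\rho/2)\le1-\rho/4.$$
Since $\mathcal X'$ has mass at least $1/6$, the minimum of (4) over plugins has expectation at least $\rho/12$. Average over what was fixed, and choose a realisation of the triples that attains at least the average. ∎

**Proof of Proposition 5.** Split the sample in half. Let $\hat{\mathbb P}$ be the empirical law of the instances in the first half. Choose a finite set $\hat{\mathcal H}\subseteq\mathcal H$ representing all restrictions of $\mathcal H$ to those instances. Any $k\ge d^*$ hypotheses partition $\mathcal X$ into at most $N=(ek/d^*)^{d^*}$ cells, by Sauer's lemma for the dual class.

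The sets $\{h:h(x)\ne h(x')\}$ form a family of VC dimension $O(d^*)$. Fix a distribution on $\hat{\mathcal H}$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some $k=O(d^*L/\varepsilon)$ members of $\hat{\mathcal H}$ meet every such set of probability above $\varepsilon$. In their partition $\Pi$, a random $h$ separates two given points of a cell with probability at most $\varepsilon$. Rounding $h$ to its value at a representative of each cell shows that
$$\mathbb E_h\min_g\hat{\mathbb P}(h\ne g)\le\varepsilon,$$
where $g$ ranges over Boolean functions constant on cells.

By the minimax theorem, some distribution over $k$-tuples has $\mathbb E_\Pi\min_g\hat{\mathbb P}(h\ne g)\le\varepsilon$ for every $h\in\mathcal H$. Both learners draw the same $\Pi$ from it, using their seed. Each outputs its label frequency in each cell, computed on the second half, with value $0$ in empty cells.

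Over all tuples, the events $\{h\ne g\}$ have $\Gamma=O(kd\log(en/d)+N)$. For $n\ge d\varepsilon^{-Cd^*}$, it follows that $\mathbb E\min_g\mathbb P(h\ne g)\le2\varepsilon$ for each $h$. Each histogram has expected $L^1$ error $O(\sqrt{N/n})\le\varepsilon$ relative to the true cell means.

Finally, $g$ and $f_a$ are constant on cells, and $\hat s_a(g-f_a)\le0$. Thus
$$\langle s_a,h-f_a\rangle\le\mathbb P(h\ne g)+\big\|\mathbb E[s_a\mid\Pi]-\hat s_a\big\|_{L^1}.$$
Minimise over $g$ and take expectations. ∎

**Proof of Proposition 6.** Work on the event that Lemma 12 holds for all $K$ labels. Fix $a$, and write $s=s_a$, $\hat s=\hat s_a$ and $\varphi=\varphi_\varepsilon$. Put
$$s_r=a_0+\sum_ka_kp^k_r,\qquad W_r=(1-\varepsilon)^r.$$
Then $\hat s=\sum_{r<R}\varepsilon W_rs_r+W_Rs_R$. Note that $W_R\le\varepsilon^2$, $R\le\varepsilon^{-2}$ and $|s-s_r|\le1$. Lemma 12 and the triangle inequality give
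$$|\langle s-s_r,2t-1\rangle|\le2\gamma\quad(t\in\mathcal T_r),\qquad\quad\sum_{r<R}\|s_{r+1}-s_r\|^2\le1.\tag{5}$$

*Step 1: a common filtration.* For $r<R$, Lemma 13 gives $v_r\in\mathrm{Vote}(\mathcal T_r^+)$ with $\|v_r-s_r\|\le\varepsilon^2/4$. Let $\mathcal G_r$ be the $\sigma$-algebra generated by $v_0,\dots,v_r$, with $\mathcal G_{-1}$ trivial. Every $\mathcal G_r$-measurable Boolean function belongs to $\mathcal T_{r+1}$. By (5), $\mathbb E[s-s_{r+1}\mid\mathcal G_r]$ has $L^1$ norm at most $2\gamma$. It is bounded by $1$, so
$$\big\|\mathbb E[s-s_{r+1}\mid\mathcal G_r]\big\|\le\sqrt{2\gamma}=\varepsilon^2/4\qquad(-1\le r<R).\tag{6}$$
For $0\le r<R$, define
$$m_r=\mathbb E[s\mid\mathcal G_r],\qquad \zeta_r=v_r+\mathbb E[s-v_r\mid\mathcal G_{r-1}],\qquad e_r=m_r-\zeta_r.$$
By (6), $\|\zeta_r-s_r\|\le\varepsilon^2$. Since $e_r=\mathbb E[s-\zeta_r\mid\mathcal G_r]$, another use of (6) gives $\|e_r\|\le\|s_{r+1}-s_r\|+2\varepsilon^2$.

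By construction, $\mathbb E[\zeta_r\mid\mathcal G_{r-1}]=\mathbb E[s\mid\mathcal G_{r-1}]$. So the $e_r$ are martingale differences, and in particular orthogonal. With (5),
$$\Big\|\sum_{r<R}e_r\Big\|\le1+2\varepsilon^2\sqrt R\le2.\tag{7}$$

*Step 2: an identity for the residual.* Put $w=\sum_{r<R}\varepsilon W_r\zeta_r+W_Rs$, so that $\|w-\hat s\|\le2\varepsilon^2$. Let $w_r=\mathbb E[w\mid\mathcal G_r]$. Since $\mathbb E[\zeta_j\mid\mathcal G_r]=m_r$ for $j>r$,
$$w-w_r=\sum_{r<j<R}\varepsilon W_j\zeta_j+W_Rs-W_{r+1}m_r.$$
Multiply by $\varepsilon/W_{r+1}=1/W_{r+1}-1/W_r$ and sum over $r<R$. The coefficients telescope, giving
$$s-w=\varepsilon\sum_{r<R}e_r+\sum_{r<R}\frac\varepsilon{W_{r+1}}(w-w_r).\tag{8}$$
Since $\varphi$ is non-decreasing,
$$\langle w-w_r,\varphi(w)\rangle\ge\langle w-w_r,\varphi(w_r)\rangle=0.$$
So (7) and (8) imply $\langle s-w,\varphi(w)\rangle\ge-2\varepsilon$. Now $\varphi$ is $1/(2\varepsilon)$-Lipschitz and $|s-\hat s|\le1$. Hence
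$$\langle s-\hat s,f_a\rangle\ge-2\varepsilon-\Big(1+\frac1{2\varepsilon}\Big)\|w-\hat s\|\ge-4\varepsilon.$$

*Step 3: comparison with $\mathcal H$.* Pick $h\in\mathcal H$. Applying (5) with $t=h$ and $t=1$ gives $\langle s-\hat s,h\rangle\le2\gamma$. Also $\hat s\,(h-f_a)\le\varepsilon$ pointwise. Therefore
$$\langle s,h-f_a\rangle=\langle\hat s,h-f_a\rangle+\langle s-\hat s,h\rangle-\langle s-\hat s,f_a\rangle\le6\varepsilon.\qquad∎$$

**Proof of Corollary 7.** Let $V(a)$ have coordinates $\mathbb E[Z_k(f_a-h)]$. It is continuous in $a$, and $a\cdot V(a)\ge-6\varepsilon$ on the unit $\ell_1$ ball. Consider the map sending $a$ to the Euclidean projection of $a-V(a)$ onto this ball. By Brouwer's theorem it has a fixed point $a$. That point minimises $a'\cdot V(a)$ over $a'$ in the ball, so $-\|V(a)\|_\infty=a\cdot V(a)\ge-6\varepsilon$. ∎

**Proof of Proposition 8.** Each learner runs the following procedure on its label $Z$, starting from $q=0$. While some permitted Boolean test $t$ has $|\hat{\mathbb E}[(Z-q)t]|>\varepsilon$, add $\pm\varepsilon t$ to $q$ with the matching sign, and clip to $[0,1]$. Tests may depend on the current $q$. Each update lowers the empirical squared error by at least $\varepsilon^2$, so there are at most $N=\varepsilon^{-2}$ updates. All values lie in the grid $\{0,\varepsilon,\dots,1\}$, whose square has $O(\varepsilon^{-4})$ linear dichotomies.

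The second learner's tests are $\mathcal H$ and all linear threshold functions of $(p,q)$. Its output thus has the form $\psi(p,h_1,\dots,h_N)$ with $h_i\in\mathcal H$. Here $\psi$ belongs to a fixed set $\Psi$ with $\log|\Psi|=O(NL)$.

The first learner's tests are $\mathcal H$ and all linear threshold functions of $(q,\psi(q,h_1,\dots,h_N))$, over all $\psi\in\Psi$ and $h_i\in\mathcal H$. Its output is one of $e^{O(N^2L)}$ fixed functions applied to $N^2$ hypotheses.

At termination, both learners pass every test in $\mathcal H$ and every plugin $f_a$. The possible products of a residual and a test have $\Gamma=O(N^2(d\log(en/d)+L))$. At the stated sample size, their true means are thus within $\varepsilon$ of their empirical means with probability $1-\delta$. In that case,
$$\langle s_a,h-f_a\rangle\le\langle s_a-\hat s_a,h-f_a\rangle\le4\varepsilon.\qquad∎$$

## B Helper results

**Lemma 9.** *There is a prior on triples $(\eta,\bar\eta,h)$ of functions on $\{0,1\}^m$ with the following properties. The values of $\eta,\bar\eta$ are multiples of $1/(8m)$ in $[0,1]$. The function $h$ is a constant, coordinate or negated coordinate, and $(2h-1)(\eta-\bar\eta)\ge0$. For any set $S$ of at most $2^{m-1}$ points, and any rule $f(x)=\mathbf 1[P(x,\eta|_S)>Q(x,\bar\eta|_S)]$,*
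$$\mathbb E\big[|\eta(x)-\bar\eta(x)|\cdot\mathbf 1[f(x)\ne h(x)]\big]\ge\frac1{256m^2},$$
*where $x$ is uniform and independent of the triple.*

**Proof.** Put $\tau=1/(8m)$. Draw uniformly an index $j\in[m]$, a bit $\beta$, and a $\{0,1/2\}$-valued function $v$ of the first $j$ coordinates. Let $F=\{x_j=\beta\}$, and let $v^\beta$ be $v$ with coordinate $j$ fixed to $\beta$. Choose $(g^-,g^+)$ uniformly from the two pairs
$$\text{up: }\big(v^\beta+(2j-2)\tau,\ v+2j\tau\big),\qquad \text{down: }\big(v+\tfrac12-2j\tau,\ v^\beta+\tfrac12-(2j-2)\tau\big).$$
In both cases $g^+=g^-+2\tau$ on $F$. Let $\eta=g^-+\tau$ on $F$, and $\eta=1$ elsewhere. Finally, choose $(\bar\eta,h)$ uniformly from $(g^-,1)$ and $(g^+,\mathbf 1_{F^c})$.

The index $j$ and the last two choices define $4m$ equally likely *types*. The structural claims are immediate, and $|\eta-\bar\eta|=\tau$ on $F$. If the rule is correct at $x\in F$ for both choices of $\bar\eta$, then
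$$Q(x,g^-|_S)<P(x,\eta|_S)\le Q(x,g^+|_S).\tag{9}$$

We now couple the types. Draw a uniform $x$ and an independent uniform $u:\{0,1\}^m\to\{0,1/2\}$. Let $u'$ be $u$ with its value at $x$ switched. Define
$$u_j(x')=u(x'_1,\dots,x'_j,x_{j+1},\dots,x_m),$$
and define $u'_j$ likewise. Use $(v,\beta)=(u_j,x_j)$ for the up types and $(u'_j,x_j)$ for the down types. For each type, this gives the original joint law of the triple and $x$, conditioned on $x\in F$. That event has probability $1/2$.

With probability at least $1/4$, we have $x\notin S$ and $u(x)=1/2$. Suppose the rule is then correct on all types. By (9), $Q$ increases strictly along the up pairs $j=1,\dots,m$, which lead from the constant $1/2$ to $u+1/4$. It also increases strictly along the down pairs $j=m,\dots,1$, which lead from $u'+1/4$ back to the constant $1/2$. Since $u$ and $u'$ agree on $S$, this is a contradiction.

So some type errs on this event. The expected loss is at least $\frac1{4m}\cdot\frac12\cdot\frac14\cdot\tau=\frac1{256m^2}$. ∎

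**Lemma 10.** *Let $(U_i,V_i)_{i\le N}$ be independent pairs of finitely valued variables, with joint law $\mu$. Let $\nu$ be $\mu$ conditioned on a rectangle $\{U\in\mathcal A,V\in\mathcal B\}$ of probability at least $e^{-k}$. For each $i$, consider two parties with shared randomness, given $U_i$ and $V_i$ respectively, drawn from $\mu$. Without communicating, they can extend their inputs to vectors $\tilde U,\tilde V$ whose joint law is within total variation $\Delta_i$ of $\nu$, where $\sum_i\Delta_i\le4\sqrt{kN}$.*

**Proof.** Put $\Omega_i=(U_{<i},V_{>i})$. Let $\alpha_i$ and $\beta_i$ be the total variation distances from $\nu(U_i,V_i,\Omega_i)$ to
$$\mu(U_i,V_i)\,\nu(\Omega_i\mid U_i)\qquad\text{and}\qquad\mu(U_i,V_i)\,\nu(\Omega_i\mid V_i)$$
respectively. Conditionals on null events are chosen arbitrarily. The divergence from $\nu(U_i,V_i,\Omega_i)$ to the first law is
$$\mathrm{KL}\big(\nu(U_i)\,\|\,\mu(U_i)\big)+\mathbb E_\nu\,\mathrm{KL}\big(\nu(V_i\mid U_{\le i},V_{>i})\,\|\,\mu(V_i\mid U_i)\big).$$
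By convexity, conditioning on all of $U$ can only increase the second term. By the chain rule and independence under $\mu$, the sum over $i$ is then at most $\mathrm{KL}(\nu\|\mu)\le k$. Pinsker's inequality gives $\sum_i\alpha_i\le\sqrt{kN/2}$, and the same holds for the $\beta_i$.

Shared randomness lets two parties sample from their respective distributions on a finite set so that they disagree with probability at most twice the total variation distance (Holenstein, 2009). Let them sample $\Omega_i$ in this way from $\nu(\cdot\mid U_i)$ and $\nu(\cdot\mid V_i)$. They disagree with probability at most $2(\alpha_i+\beta_i)$.

Because the conditioning event is a rectangle, $U_{>i}$ and $V_{<i}$ are independent under $\nu$ given $(U_i,V_i,\Omega_i)$. The law of the former depends only on $(U_i,\Omega_i)$, and that of the latter only on $(V_i,\Omega_i)$. Each party can therefore complete its vector alone. This gives $\Delta_i\le3\alpha_i+2\beta_i$, and the bound follows. ∎

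**Lemma 11.** *Let $\Theta_1,\dots,\Theta_N$ be independent and finitely valued, and let $U_i,V_i$ be functions of $\Theta_i$. Suppose the $[0,1]$-valued losses $\ell_i$ satisfy*
$$\mathbb E\,\ell_i\big(\Theta_i,\mathbf 1[P(U_i)>Q(V_i)]\big)\ge\rho>0$$
*for all real functions $P,Q$. Let $P_i(U),Q_i(V)$ be integers of $2^\Lambda$ bits, which may depend on the whole vectors $U$ and $V$. Put*
$$G=1-\frac1N\sum_i\ell_i\big(\Theta_i,\mathbf 1[P_i(U)>Q_i(V)]\big).$$
*If $T\ge\Lambda\ge1$ are integers and $N\ge C\Lambda T^2/\rho^2$, then $\mathbb E\,G^T\le2(1-\rho/2)^T$.*

**Proof.** Two parties can compare such integers by binary search for the first differing bit, testing prefixes for equality with shared random hashes (Kushilevitz and Nisan, 1997). Error probability $\delta'=2^{-T}/(4T^2)$ costs $O(\Lambda T)$ bits.

Fix $0\le t<T$, and draw independent uniform indices $i_1,\dots,i_t$. Let $D$ be the product of $1-\ell_i$ over these indices. Then $\mathbb ED=\mathbb EG^t$ and $\mathbb E[GD]=\mathbb EG^{t+1}$. Run the comparison protocol at these indices, and let $\tilde D$ be the product computed from its answers. We have $\mathbb P(\tilde D\ne D)\le T\delta'$.

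Condition on the indices, the hashes and $\Theta_{i_1},\dots,\Theta_{i_t}$. The transcript now determines $\tilde D$, and each transcript defines a rectangle in the remaining $U_i,V_i$. Transcripts have $O(\Lambda T^2)$ bits. So, for some $k=O(\Lambda T^2)$, those of conditional probability below $e^{-k}$ have total probability at most $2^{-T}/(2T)$.

Condition on any other transcript, and apply Lemma 10 to a remaining index $i$. Then $\mathbf 1[P_i(\tilde U)>Q_i(\tilde V)]$ is a mixture of comparison rules on $(U_i,V_i)$, so its expected loss is at least $\rho$. Conditioning on a rectangle does not change the law of $\Theta_i$ given $(U,V)$. Hence the conditional expectation of $\ell_i$ is at least $\rho-\Delta_i$. The conditional expectation of $G$ is thus at most
$$1-\frac{(N-t)\rho-4\sqrt{kN}}N\le1-\frac\rho2.$$
Combining these estimates,
$$\mathbb EG^{t+1}\le(1-\rho/2)\,\mathbb EG^t+2T\delta'+\frac{2^{-T}}{2T}=(1-\rho/2)\,\mathbb EG^t+\frac{2^{-T}}T.$$
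Iterating gives $\mathbb EG^T\le(1-\rho/2)^T+2^{-T}\le2(1-\rho/2)^T$. ∎

**Lemma 12.** *Run the layered estimator on a label with class-probability $\eta$, using $n\ge de^{CL^2/\varepsilon}+\varepsilon^{-C}\log(1/\delta)$ samples. With probability at least $1-\delta$,*
$$|\langle\eta-p_r,2t-1\rangle|\le2\gamma\quad(r\le R,\ t\in\mathcal T_r),\qquad\quad\sum_{r<R}\|p_{r+1}-p_r\|^2\le1.$$

**Proof.** Each empirical problem is a finite-dimensional coercive problem over the restrictions of $\mathcal T_r$ to the sample, so it has a minimiser. Let $O_r$ be the population objective, and $O_r^*$ its infimum. The function $g=0$ has objective $\log2$. Any function that does at least as well, empirically or in population, has $\|g\|_{(r)}<1/\gamma$. It thus lies in $\gamma^{-1}\mathrm{conv}(2\mathcal T_R-1)$.

A member of $\mathcal T_R$ is computed by a tree with $N=(RM)^{2R}$ leaves in $\mathcal H$ and fewer than $N$ tables. Each table has $(M+1)^R$ entries. Hence $\mathcal T_R$ has
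$$\Gamma\le N\big((M+1)^R+d\log(en/d)\big)\le e^{O(L^2/\varepsilon)}\,d\log(en/d).$$
At the stated sample size, the logistic losses converge uniformly on this hull to within $\gamma^2$. Then $O_r(g_r)\le O_r^*+2\gamma^2$ for every $r$.

The logistic loss has second derivative at most $1/4$. So, for $t\in\mathcal T_r$ and real $\theta$,
$$-2\gamma^2\le O_r(g_r+\theta(2t-1))-O_r(g_r)\le-\theta\langle\eta-p_r,2t-1\rangle+\theta^2/8+\gamma|\theta|.$$
Taking $\theta=\pm4\gamma$ proves the first claim.

For the second, let $g=(g_r+g_{r+1})/2$ and $q=(1+e^{-g})^{-1}$. Pointwise, the average of the losses of $g_r$ and $g_{r+1}$ exceeds the loss of $g$ by $\frac12[\mathrm{KL}(q\|p_r)+\mathrm{KL}(q\|p_{r+1})]$. By Pinsker's inequality, this is at least $\frac12(p_{r+1}-p_r)^2$. The penalty is convex and $O_{r+1}\le O_r$, so
$$O_{r+1}^*\le O_{r+1}(g)\le\tfrac12(O_r^*+O_{r+1}^*)+2\gamma^2-\tfrac12\|p_{r+1}-p_r\|^2.$$
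Summing gives $\sum_{r<R}\|p_{r+1}-p_r\|^2\le\log2+4R\gamma^2\le1$. ∎

**Lemma 13.** *Let $p_r^k$ be level-$r$ fits of the layered estimator, and let $\|a\|_1\le1$. Then $a_0+\sum_ka_kp_r^k$ is within $L^2$ distance $\varepsilon^2/4$ of a member of $\mathrm{Vote}(\mathcal T_r^+)$.*

**Proof.** We use Maurey's sampling argument twice. Averaging $M$ independent draws shows that any element of $\mathrm{conv}(2\mathcal T-1)$ is within $M^{-1/2}$ of a member of $\mathrm{Vote}(\mathcal T)$.

Apply this to $\gamma g_r^k$ to get $v^k\in\mathrm{Vote}(\mathcal T_r)$. Then $q^k=(1+e^{-v^k/\gamma})^{-1}$ satisfies $\|q^k-p_r^k\|\le1/(4\gamma\sqrt M)$.

Any $[-1,1]$-valued function of $v^k$ is a convex combination of $\pm1$-valued functions of $v^k$. So $q^k$ lies in $\mathrm{conv}(2\mathcal T_r^+-1)$. This hull is symmetric and contains the constant $1$, and so it contains $a_0+\sum_ka_kq^k$. A second application of the sampling argument gives total error at most
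$$\frac{1+1/(4\gamma)}{\sqrt M}\le\frac1{\gamma\sqrt M}\le\frac{\varepsilon^2}4.\qquad∎$$
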